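# Evaluating Entropy for TRNGs with Memory: Collisions, Detailed Balance and Dissipation

Claude

*Autonomous unpublished manuscript*

## Abstract

Skorski showed that the entropy of a noise source can be certified on-line by counting how often a sample equals its predecessor, provided that the samples are independent. Physical noise has memory, and for arbitrary sources with memory no test can certify anything.

We ask what the collision counter measures when independence fails. We show that it gives a lower bound on the entropy of the output plus the thermodynamic entropy production of the device. For $n$ samples of a hidden Markov device, confidence $1-\epsilon$ with $\epsilon\le\min(1/n,1/64)$, and an adversary who knows the initial state, the counter is:

(a) Sound in equilibrium: if the device is stationary and satisfies detailed balance, the error has the same order as in Skorski's i.i.d. bound, for any number of hidden states and any mixing time.

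(b) Optimal: on uniform data over $k\ge3$ symbols, with $n$ at least a large constant times $k\log(1/\epsilon)$, it loses $O(\sqrt{nk\log(1/\epsilon)})$ bits. Every estimator that is sound in equilibrium loses this much, up to a constant factor.

(c) Tight out of equilibrium: one bit must be subtracted per bit of entropy production. For $k\ge3$, production rates up to $(1-2/k)\log(k-1)$ and devices that may change their dynamics once, no estimator can subtract asymptotically less on uniform data.

A variant that counts palindromes is sound for all stationary equilibrium devices over a finite alphabet. It certifies the full Shannon entropy rate of those with an irreducible aperiodic finite state chain, and of digitized Ornstein–Uhlenbeck noise.

## 1 Introduction

### 1.1 Estimating Entropy for Sources with Memory

A True Random Number Generator must know how much entropy it has harvested before it hashes the samples into a key. Skorski [Sko16] gave a very cheap way to find out. Count the number $C$ of indexes with $X_{i+1}=X_i$, and credit about $\hat H=\log\frac{n-1}{C}$ bits per sample. He proved this secure for independent samples whose distribution changes at most $t$ times.

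Independence is hard to justify. A capacitor stores charge, traps in a transistor fill and empty on many time scales, and the digitizer sees only a small part of this state. Some assumption is nevertheless needed. A cyclic shift register loaded with $n$ random symbols passes every test that true noise passes, yet it has no entropy for whoever loaded it.

> **Problem:** What does the number of collisions between consecutive samples certify when the source has a hidden state, of unknown size and with unknown mixing time?

The shift register runs in one direction. Thermal noise in equilibrium has the same law when played backwards. We show that this difference is enough. A device in equilibrium must retrace a step about as often as its steps are predictable, and each retraced step is a collision.

### 1.2 Related Works

The closest work is [Sko16]. For dependent samples, finite-sample guarantees usually require control of the memory. Kamath and Verdú [KV16] and Han et al. [HJL⁺18] estimate entropy rates of fully observed reversible chains, with errors depending on the relaxation time. For two-sided estimation some mixing assumption is unavoidable [KV16]. The recent bounds of [Sko26] avoid mixing times, but need a binary source of known order and bounded bias. We need only a one-sided bound, and this allows us to drop all of these parameters.

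We borrow several ideas.

- Certifying the probability of the observed string is the probability estimation approach of Zhang, Knill and Bierhorst [ZKB18].
- Reflected events of a reversible process have probabilities that are sums of squares. This is reflection positivity [FILS78], and it also underlies the inequality between entropy and return probability for symmetric random walks (see [KV83]).
- Forward and backward martingales for reversible processes go back to Lyons and Zheng [LZ88].
- For observed Markov chains, Gaspard [Gas04] identified entropy plus entropy production as a time-reversed entropy.

Aghamohammadi and Crutchfield [AC17] study the heat cost of generating random numbers, in the tradition of Landauer [Lan61]. Our question is what an observer of the output can certify.

### 1.3 Our Contributions

We equip the alphabet with an involution $x\mapsto\bar x$, which tells how a sample reads when time is reversed. With $\bar x=x$, Algorithm 1 uses exactly the counter of [Sko16].

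**Algorithm 1:** Collision Certificate

```
Data: samples x_1,...,x_n, a bound t ≤ n−2 on switches, error ε
Result: a certified number of bits
1  C ← number of i < n such that x_{i+1} is the reversal of x_i
2  κ ← ln(2n/ε),  U ← C + sqrt(2Cκ) + 2κ,  n' ← n − 1 − t
3  return n'·max(0, log₂(n'/U)) − log₂(2/ε)
```

We prove the following.

(a) soundness: with probability $1-\epsilon$, the returned value is at most the surprise of the output given the initial state, plus the dissipation (Theorem 1). Under detailed balance the dissipation is zero. A switch costs $\hat H+\log e$ bits, compared with $2^{\hat H}\log e$ in [Sko16].

(b) optimal error: on uniform data over $k\ge3$ symbols, in the parameter range given in the abstract, no certificate for equilibrium devices improves the statistical loss by more than a constant factor, even with unlimited memory (Theorem 2).

(c) optimal use of dissipation: for $k\ge3$ there is a device with exactly uniform output that removes one bit of entropy per bit dissipated (Theorem 3).

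(d) full entropy rate: comparing blocks with their mirror images certifies the Shannon entropy rate of the equilibrium sources named in the abstract (Theorem 4).

| Work | Source | Parameters in the guarantee | Target |
|---|---|---|---|
| [Sko16] | independent | switches | lower bound on entropy |
| [KV16, HJL⁺18] | observed reversible chain | states, relaxation time | entropy rate |
| [Sko26] | binary, finite order | order, bias | transition probabilities |
| this paper | hidden Markov | switches, dissipation | lower bound on entropy |

**Table 1** Source models and guarantees.

### 1.4 Source Model

A *device* is a random sequence $S_0,X_1,S_1,\ldots,X_n,S_n$ in which, given $S_{i-1}$, the pair $(X_i,S_i)$ is independent of everything earlier. The hidden states $S_i$ lie in a standard Borel space $\mathcal S$. The samples $X_i$ lie in a finite or countable alphabet $\mathcal X$. We write $X=(X_1,\ldots,X_n)$ and

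$$F_i=\mathrm{Law}(S_{i-1},X_i,S_i),\qquad \bar F_i=\mathrm{Law}(S_i,\bar X_i,S_{i-1}).$$

An index $1\le i<n$ is a *switch* if $F_i\ne F_{i+1}$. The device is *stationary* if it has no switches. It is *reversible*, or satisfies detailed balance, if $F_i=\bar F_i$ for all $i$. An *equilibrium device* is both stationary and reversible. Here are three reversible examples.

- **Independent samples.** Take a single hidden state and $\bar x=x$. This is the model of [Sko16], with the same notion of a switch.
- **Continuous-time noise.** Let $(V_u)$ be any stationary reversible Markov process. Put $S_i=V_i$ and $X_i=f(V_{i-1/2},\xi_i)$, where $f$ is any digitizer and the $\xi_i$ are i.i.d. and independent of $V$. Reversing $[i-1,i]$ fixes its midpoint, so we can take $\bar x=x$.
- **Discrete-time chains.** Let $(V_i)$ be a stationary reversible chain and $Y_i=f(V_i)$. Put $S_i=V_i$ and $X_i=(Y_{i-1},Y_i)$, and let the involution swap coordinates. A collision now means $Y_{i+1}=Y_{i-1}$.

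The adversary knows the device and $S_0$, but does not observe the device during the run. Detailed balance is a physical assumption, and we do not test it. It is natural for overdamped thermal noise, and it fails for oscillators and clocked logic. Also, a gradual relaxation to a new equilibrium makes every step a switch.

### 1.5 Dissipation

Let $r_i$ be the density, with respect to $F_i$, of the absolutely continuous part of $\bar F_i$, evaluated at $(S_{i-1},X_i,S_i)$. Let $J$ be the set of indexes $1\le i<n$ that are not switches. The *dissipation* is

$$D=\sum_{i\in J}\log\frac1{r_{i+1}}\in(-\infty,\infty].$$

It vanishes for reversible devices. For a stationary device it is the log-likelihood ratio of steps $2,\ldots,n$ against their reversals. This is the usual stochastic entropy production, measured in bits [Sei12]. In a bath at temperature $T$, one such bit corresponds to heat $k_BT\ln2$. The proofs do not use this interpretation.

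### 1.6 Our Techniques

The conditional probability of a collision given the *future* can be used in two ways. A martingale run backwards compares the sum of these probabilities with $C$. A change of measure run forwards compares their product with the probability of the output. Neither step needs mixing. The lower bounds use random walks on trees.

### 1.7 Organization

Section 2 collects the tools, and Section 3 proves soundness. Section 4 treats optimality, with one proof deferred to Appendix A. Sections 5 and 6 give applications.

## 2 Preliminaries

### 2.1 Entropy Notions

We write $\log$ for the binary logarithm. The Kullback–Leibler divergence $\mathrm{KL}$ is in nats, and closeness of distributions is in total variation.

▶ **Definition 1** (Surprise). The surprise of a run is $I=-\log\mathbf P(X\mid S_0)$, where $\mathbf P(x\mid s)=\Pr[X=x\mid S_0=s]$.

▶ **Definition 2** (Certificate, cf. [ZKB18]). A function $K:\mathcal X^n\to\mathbb R$ is an *$\epsilon$-sound certificate* for a class of devices if $\Pr[I<K(X)]\le\epsilon$ for every device in the class.

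With hidden memory the guarantee has to concern the run. A device that is stuck on a fixed symbol with probability $1/2$ has collision entropy at most 2, however good its other runs are.

### 2.2 Randomness Extractors

▶ **Lemma 1** (Leftover hashing [HILL99]). *Suppose that no value of $X$ has probability above $p$. Let $G$ be an independent random member of a universal family with $\ell$-bit outputs. Then $(G(X),G)$ is $\frac12\sqrt{2^\ell p}$-close to the pair formed by an independent uniform string and $G$.*

### 2.3 Useful Inequalities

We use Jensen's inequality, the Azuma–Hoeffding inequality and the following standard form of the Chernoff bound. Put $U_\kappa(c)=c+\sqrt{2c\kappa}+2\kappa$ for $\kappa>0$.

▶ **Lemma 2.** *Let $Z_1,\ldots,Z_l$, with $l<n$, be binary variables adapted to a filtration $(\mathcal H_j)$, and let $p_j=\mathbf E[Z_j\mid\mathcal H_{j-1}]$. Then*

$$\Pr\Big[\sum_jp_j>U_\kappa\Big(\sum_jZ_j\Big)\Big]\le ne^{-\kappa}.$$

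**Proof.** For $\lambda\ge0$ we have $\mathbf E[e^{-\lambda Z_j}\mid\mathcal H_{j-1}]\le\exp(-(1-e^{-\lambda})p_j)$. Hence $\exp\big((1-e^{-\lambda})\sum p_j-\lambda\sum Z_j\big)$ has mean at most 1. Fix $c$, and put $u=U_\kappa(c)$ and $\lambda=(u-c)/u$. By Markov's inequality and $1-e^{-\lambda}\ge\lambda-\lambda^2/2$,

$$\Pr\Big[\sum Z_j=c,\ \sum p_j>u\Big]\le e^{-(u-c)^2/(2u)}\le e^{-\kappa}.$$

Sum over the at most $n$ values of $c$. ◀

## 3 Main Result

▶ **Theorem 1** (Collisions bound surprise plus dissipation). *Let $0<\epsilon<1$, consider any device with at most $t\le n-2$ switches, and let $K$ be the value returned by Algorithm 1. With probability at least $1-\epsilon$,*

$$I+D\ge K. \tag{1}$$

*In particular, $K$ is $\epsilon$-sound for reversible devices with at most $t$ switches. Moreover, if $C\ge1$, $\hat H=\log\frac{n-1}C$ and $\kappa=\ln(2n/\epsilon)$, then*

$$K\ge(n-1-t)(\hat H-\delta)-t\log e-\log\frac2\epsilon,\qquad \delta=\left(\sqrt{\frac{2\kappa\,2^{\hat H}}{n-1}}+\frac{2\kappa\,2^{\hat H}}{n-1}\right)\log e. \tag{2}$$

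▶ **Corollary 1** (Security of the key). *Let $\mathcal X$ be finite, let $G$ be as in Lemma 1, and let $K$ be $\epsilon$-sound for the device. Output $G(X)$ if $K(X)\ge\ell+2\log(1/\epsilon)$, and abort otherwise. Jointly with $G$ and $S_0$, the result is $2\epsilon$-close to that of the same procedure with $G(X)$ replaced by a fresh uniform string.*

**Proof.** Condition on $S_0=s$. Accepted strings with $\mathbf P(x\mid s)>2^{-\ell}\epsilon^2$ have $I<K$, so their mass is at most $\epsilon$ on average over $s$. Let $q$ be the mass of the other accepted strings. If $q>0$, Lemma 1 applied to their normalized law bounds their contribution to the distance by $q\cdot\frac12\sqrt{\epsilon^2/q}\le\epsilon/2$. ◀

▶ Remark. If $\Pr[D>d]\le\epsilon'$, then $K-d$ is $(\epsilon+\epsilon')$-sound. If the actual initial law has density at most $M$ with respect to the assumed one, the error probability grows by a factor of at most $M$.

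**Proof of Theorem 1.** For $1\le i<n$ define

$$\varphi_i(x)=\Pr[\bar X_i=x\mid S_i],\qquad p_i=\varphi_i(X_{i+1}).$$

*Backward step.* Let $\mathcal G_i$ be generated by $S_i,X_{i+1},S_{i+1},\ldots,X_n,S_n$. These $\sigma$-fields grow as $i$ decreases. The indicator $Z_i=\mathbf 1_{\{\bar X_i=X_{i+1}\}}$ is $\mathcal G_{i-1}$-measurable. Given $S_i$, the sample $X_i$ is independent of $\mathcal G_i$, so

$$\mathbf E[Z_i\mid\mathcal G_i]=p_i. \tag{3}$$

By Lemma 2 applied to $Z_{n-1},\ldots,Z_1$, with probability at least $1-\epsilon/2$ we have

$$\sum_{i<n}p_i\le U_\kappa(C). \tag{4}$$

*Forward step.* Let $i\in J$, so that $\bar F_{i+1}=\bar F_i$. For every symbol $x$ and measurable $A\subseteq\mathcal S$, the definition of $r_{i+1}$ gives

$$\mathbf E\big[r_{i+1}\mathbf 1_{\{S_i\in A,\,X_{i+1}=x\}}\big]\le\bar F_{i}(A\times\{x\}\times\mathcal S)=\Pr[S_i\in A,\ \bar X_i=x].$$

Therefore

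$$\mathbf E\big[r_{i+1}\mathbf 1_{\{X_{i+1}=x\}}\mid S_i\big]\le\varphi_i(x). \tag{5}$$

In particular, $r_{i+1}=0$ almost surely on the event $p_i=0$. Put $\gamma_{i+1}=r_{i+1}/p_i$ for $i\in J$, with $0/0=0$, and put $\gamma_j=1$ for all other $j\le n$. Each $\gamma_j$ is a function of $(S_{j-1},X_j,S_j)$. For all $j$ and $x$,

$$\mathbf E[\gamma_j\mathbf 1_{\{X_j=x\}}\mid S_{j-1}]\le1.$$

This follows from (5) if $j-1\in J$, and is trivial otherwise. Integrating out the steps $n,n-1,\ldots,1$ in turn, we get for every string $x\in\mathcal X^n$

$$\mathbf E\Big[\mathbf 1_{\{X=x\}}\prod_j\gamma_j\ \Big|\ S_0\Big]\le1.$$

Multiply by $\mathbf P(x\mid S_0)$, sum over $x$ and take expectations. This yields $\mathbf E[2^{-I}\prod_j\gamma_j]\le1$. If $D$ is finite, then $\prod_j\gamma_j=2^{-D}/\prod_{i\in J}p_i$. So, by Markov's inequality, with probability at least $1-\epsilon/2$ either $D=\infty$ or

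$$I+D\ge\sum_{i\in J}\log\frac1{p_i}-\log\frac2\epsilon. \tag{6}$$

*Combining the steps.* Suppose that (4) and (6) hold. The terms of the sum in (6) are non-negative, and there are at least $n'=n-1-t$ of them. Keep $n'$ terms. By Jensen's inequality and (4), their sum is at least $n'\log(n'/U_\kappa(C))$. This proves (1).

For (2), write

$$\log\frac{n'}{U_\kappa(C)}=\hat H-\log\frac{U_\kappa(C)}C-\log\Big(1+\frac t{n'}\Big)$$

and apply $\log(1+u)\le u\log e$ to the last two terms. ◀

## 4 Optimality

In this section $|\mathcal X|=k\ge3$ and $\bar x=x$. We ask how much a certificate can credit to uniform data.

### 4.1 The Statistical Error

On uniform data the collision indicators are pairwise independent. Hence $C\le(n-1)/k+2\sqrt{n/k}$ with probability at least $3/4$. For $t=0$, $\epsilon\le1/n$ and $n\ge k\ln(1/\epsilon)$, Algorithm 1 then returns at least $n\log k-O(\sqrt{nk\ln(1/\epsilon)})$. The next theorem matches this loss.

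▶ **Theorem 2.** *There are absolute constants $a,A>0$ with the following property. Let $k\ge3$, $\epsilon\le1/64$ and $n\ge Ak\ln(1/\epsilon)$. If $K$ is $\epsilon$-sound for all finite-state equilibrium devices, then for at least half of all strings $x\in\mathcal X^n$,*

$$K(x)\le n\log k-a\sqrt{nk\ln(1/\epsilon)}.$$

The proof is in Appendix A. This loss is caused by memory. For i.i.d. sources, $n$ times the empirical Shannon entropy never exceeds $I$, and on uniform data it loses only $O(k)$ bits in expectation. So the counter is suboptimal for i.i.d. sources, and becomes optimal in the larger model.

### 4.2 The Dissipation Term

Put $\sigma_k=(1-2/k)\log(k-1)$. Let $\mathcal D_\sigma$ be the class of devices with at most one switch and $\Pr[D>\sigma n]\le\epsilon/2$. Run Algorithm 1 with $t=1$ and error $\epsilon/2$, and subtract $\sigma n$. The result is $\epsilon$-sound for $\mathcal D_\sigma$. For fixed $k$ and $\epsilon$, it credits $\log k-\sigma-o(1)$ bits per sample to uniform data. This rate is the best possible.

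▶ **Theorem 3.** *Let $k\ge3$, $n\ge3$ and $0\le\sigma\le\sigma_k$. If $K$ is $\epsilon$-sound for $\mathcal D_\sigma$, then for at least a $1-2\epsilon$ fraction of all strings $x\in\mathcal X^n$,*

$$K(x)\le n(\log k-\sigma)+3b,\qquad b=\big(1+\sqrt{2n\ln(2/\epsilon)}\big)\log(k-1).$$

**Proof.** We use a finite version of the random walk on a tree conditioned on its limit end [KV83]. The states are the words $u_1\ldots u_n$ over $\mathcal X$ in which neighbouring letters differ, and $S_0$ is uniform. There are two kinds of moves.

- *Pop.* For each $y\ne u_n$, with probability $1/k$, output $u_1$ and move to $u_2\ldots u_ny$.
- *Push.* For each $x\ne u_1$, with probability $1/(k(k-1))$, output $x$ and move to $xu_1\ldots u_{n-1}$.

A word $u$ is entered by exactly one pop with output $x$ for each $x\ne u_1$, and by $k-1$ pushes with output $u_1$. For each output symbol, the probabilities of these moves sum to $1/k$. Hence the uniform law is stationary, and $X_i$ is uniform given $S_i$. By the Markov property, $X_i$ is independent of the later samples. So $X$ is exactly uniform.

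Let $\eta_i=1$ if step $i$ is a pop, and $\eta_i=-1$ otherwise. The $\eta_i$ are i.i.d. with mean $1-2/k$. Time reversal exchanges pops and pushes, so $\log(1/r_i)=\eta_i\log(k-1)$.

By induction, $S_0,X_1,\ldots,X_j$ determine the first $n-j$ letters of $S_j$. In particular, they determine the first letter for every $j<n$. The conditional probability of the observed $X_i$, given $S_0$ and the earlier samples, is therefore $(k-1)^{\eta_i}/k$.

Now run this device for $T=\max(0,\lfloor(\sigma n-b)/\sigma_k\rfloor)$ steps. Then freeze its state and output fresh uniform symbols. There is at most one switch, the output is still uniform, and

$$I=n\log k-\log(k-1)\sum_{i=1}^T\eta_i,\qquad D=\log(k-1)\sum_{i=2}^T\eta_i.$$

If $T=0$ then $D=0$. Otherwise, Hoeffding's inequality gives $D\le T\sigma_k+b\le\sigma n$ with probability at least $1-\epsilon/2$. So the device belongs to $\mathcal D_\sigma$.

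In the same way, $I\le n\log k-T\sigma_k+b$ with probability at least $1-\epsilon/2$. Finally, $T\sigma_k\ge\sigma n-2b$, and $K\le I$ with probability at least $1-\epsilon$. ◀

## 5 Application to the Shannon Entropy Rate

Algorithm 1 gives up some entropy in Jensen's inequality and by looking only one step back. Palindromes recover it. Let $|\mathcal X|=k<\infty$.

For $m\le n/2$, cut the sample into $\lfloor n/m\rfloor$ blocks $Y_1,Y_2,\ldots$ of length $m$. The reversal of $y=(x_1,\ldots,x_m)$ is $\bar y=(\bar x_m,\ldots,\bar x_1)$. Define

$$N_y=\#\{j\ge1:Y_{j+1}=y\},\qquad C_y=\#\{j\ge1:Y_{j+1}=y=\bar Y_j\}.$$

With $\epsilon_m=2^{-m}\epsilon$, $\kappa_m=\ln(2nk^m/\epsilon_m)$ and $0\log0=0$, put

$$K_m=\sum_yN_y\log\frac{N_y}{U_{\kappa_m}(C_y)}-\log\frac2{\epsilon_m},\qquad K^*=\max_{m\le n/2}K_m.$$

Write $P(y)$ and $P(y\mid S_0)$ for the law and the conditional law of the first block, and let

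$$B_m=\sum_{y:P(y)>0}\frac{\mathbf E[P(y\mid S_0)^2]}{P(y)}.$$

▶ **Theorem 4.** *The certificate $K^*$ is $\epsilon$-sound for all equilibrium devices. Suppose that an equilibrium device runs indefinitely, that its output is ergodic under every power of the shift, and that $\log B_m=o(m)$. Then, almost surely,*

$$\liminf_{n\to\infty}K^*/n\ge h,$$

*where $h$ is the Shannon entropy rate of the output.*

**Proof.** The sequences $(S_0,X_1,\ldots,X_m,S_m)$ and $(S_m,\bar X_m,\ldots,\bar X_1,S_0)$ are both devices with the same step laws, so they have the same law. Hence $S_0,Y_1,S_m,Y_2,\ldots$ is an equilibrium device. Its surprise is at most $I$, since its output is a prefix of $X$. Apply (6) to it with error $\epsilon_m$.

For each $y$, the event $\{Y_{j+1}=y\}$ belongs to the $\sigma$-field $\mathcal G_j$ of this device. So (3) and Lemma 2 apply to the indicators $Z_j\mathbf 1_{\{Y_{j+1}=y\}}$. With probability at least $1-\epsilon_m/2$, for all $y$ simultaneously,

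$$\sum_{j:Y_{j+1}=y}p_j\le U_{\kappa_m}(C_y).$$

Jensen's inequality, used separately for each $y$, now gives $I\ge K_m$ with probability at least $1-\epsilon_m$. A union bound over $m$ proves soundness.

Next, fix $m$. Given $S_m$, the blocks $\bar Y_1$ and $Y_2$ are independent with the same law. By the ergodic theorem, $mN_y/n\to P(y)$ and $mC_y/n\to\mathbf E[P(y\mid S_0)^2]$. The second limit is positive whenever the first is, and $N_y=0$ almost surely if $P(y)=0$. Writing $\mathbf H$ for Shannon entropy, we obtain

$$\lim_{n\to\infty}\frac{mK_m}n=\mathbf H(Y_1)-\sum_yP(y)\log\frac{\mathbf E[P(y\mid S_0)^2]}{P(y)^2}\ge mh-\log B_m.$$

The inequality follows from $\mathbf H(Y_1)\ge mh$ and Jensen's inequality. Divide by $m$ and let $m\to\infty$. ◀

▶ **Corollary 2.** *The bound $\liminf K^*/n\ge h$ holds for every equilibrium device whose state chain is finite, irreducible and aperiodic. It also holds for a stationary Ornstein–Uhlenbeck process read by any finite-alphabet digitizer as in Section 1.4.*

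**Proof.** Both outputs are mixing, and hence ergodic under every power of the shift. In the first case,

$$B_m=\sum_{s,y}P(y\mid s)\Pr[S_0=s\mid Y_1=y]\le|\mathcal S|.$$

In general, $B_m-1$ is the $\chi^2$-divergence of the law of $(S_0,Y_1)$ from the product of its marginals. In the second case $Y_1$ depends on $V_0$ only through $V_{1/2}$. These two Gaussians have correlation $\sqrt\rho$, where $\rho<1$ is the correlation at unit lag. Data processing gives $B_m\le1/(1-\rho)$. ◀

▶ Remark. No sound certificate achieves a higher rate. The ratio $\mathbf P(X)/\mathbf P(X\mid S_0)$ has mean at most 1. By the Shannon–McMillan theorem, it follows that $\Pr[I>n(h+\eta)]\to0$ for every $\eta>0$.

## 6 Application to Thermal Noise

The Johnson–Nyquist voltage of an RC circuit is a stationary Ornstein–Uhlenbeck process. Normalize its variance to 1, let $\rho\in(0,1)$ be the correlation between consecutive readings, and quantize with step $\Delta$. The entropy rate $h$ lies between the entropy of a sample given the previous voltage and its entropy given the previous sample. By the usual fine-quantization limit, as $\Delta\to0$,

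$$h=\tfrac12\log\big(2\pi e(1-\rho^2)\big)-\log\Delta+o(1).$$

Samples at distance $L$ collide with probability $(1+o(1))\Delta/\sqrt{4\pi(1-\rho^L)}$. So the long-run collision estimate $\hat H_L$ at lag $L$ satisfies

$$\hat H_L-h\ \longrightarrow\ \frac12\log\frac{2(1-\rho^L)}{e(1-\rho^2)}\qquad(\Delta\to0).$$

Lags 1 and 2 are sound, by the second and third examples of Section 1.4. Lag 2 loses only $\frac12\log(e/2)\approx0.22$ bits per sample, at every sampling rate. Every lag $L\ge3$ overestimates the entropy once $\rho\ge0.81$. Counting collisions among all pairs corresponds to $L=\infty$, and overestimates by about 2.6 bits per sample at $\rho=0.99$. Comparing only nearby samples, which saves memory in [Sko16], is therefore what makes the counter secure here.

The finite-sample cost is small. For any equilibrium device, with $n=10^6$, $\epsilon=2^{-80}$ and $C=31250$ collisions (so $\hat H\approx5$), Algorithm 1 certifies more than 4.89 bits per sample.

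## 7 Conclusion

In the analysis of the collision counter, detailed balance can replace independence without changing the order of the error, provided $\epsilon\le1/n$. Away from equilibrium, the entropy production must be subtracted. Our lower bounds need $k\ge3$ and use the full class of devices. We leave open whether better certificates exist for binary outputs, or for devices restricted to continuous-time dynamics.

## A Proof of Theorem 2

We hide a bias of size $\beta\le1/100$ in the edge weights of a locally tree-like graph. The bias removes about $n\beta^2$ bits of entropy, but creates a divergence of only $O(n\beta^4/k)$ from uniform data.

**The device.** The free product of $k$ groups of order two is residually finite. The Cayley graph of a suitable finite quotient is therefore a $k$-regular graph $(V,E)$ of girth greater than $2n+2$, with its edges properly coloured by $\mathcal X$. For $\omega\in\{\pm1\}^E$ put

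$$w_e=1+\beta\omega_e,\qquad w_v=\sum_{e\ni v}w_e.$$

The state is $(\omega,v)$, with initial probability $2^{-|E|}w_v/(k|V|)$. A step keeps $\omega$, crosses an edge $e\ni v$ with probability $w_e/w_v$, and outputs its colour. Given $\omega$, both directions of an edge $e$ carry the same probability flow, proportional to $w_e$. So this is an equilibrium device.

Let $Q$ be the law of the vertex path $v_0,\ldots,v_n$. Let $P$ be the law of simple random walk from a uniform vertex. The vertex $v_0$ is uniform under both laws, and the colour sequence is uniform under $P$.

Let $s=(s_x)_{x\in\mathcal X}$ be the signs of the edges at a vertex, and let $\mu$ be their average. The law $\theta$ of the next colour at that vertex satisfies

$$k\theta(x)-1=\frac{\beta(s_x-\mu)}{1+\beta\mu}. \tag{7}$$

▶ **Lemma 3.** *There is an absolute constant $A_1$ such that $\mathrm{KL}(P\|Q)\le A_1n\beta^4/k$.*

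**Proof.** Fix a path $v_0,\ldots,v_i$ with edges $e_1,\ldots,e_i$. The posterior probability of $\omega$ is proportional to

$$w_{v_0}\prod_{j=1}^i\frac{w_{e_j}}{w_{v_{j-1}}}. \tag{8}$$

Let $N\ge1$ be the number of $j\le i$ with $v_j$ within distance 1 of $v_i$. Changing the signs at $v_i$ affects at most $2N+1$ of the weights appearing in (8). Each changes by a factor of at most $\frac{1+\beta}{1-\beta}\le e^{3\beta}$. So the posterior density $\psi(s)$ of these signs, relative to uniform signs, satisfies $|\psi-1|\le e^{9\beta N}-1$.

Let $q$ be the law of the next colour under $Q$, given the path. Write $\mathbf E_s$ for the expectation over uniform signs. The right-hand side of (7) has the same $\mathbf E_s$-mean for all $x$ and sums to zero over $x$, so that mean is zero. With $g=(\psi-1)/(1+\beta\mu)$ we get

$$kq(x)-1=\beta\,\mathbf E_s[g\,(s_x-\mu)].$$

Centering a vector does not increase its norm, and the functions $s_x$ are orthonormal. By Bessel's inequality,

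$$\sum_x(kq(x)-1)^2\le\beta^2\sum_x\big(\mathbf E_s[gs_x]\big)^2\le\beta^2\,\mathbf E_s[g^2]\le4\beta^2(e^{9\beta N}-1)^2.$$

Since $kq(x)\ge1/3$ and $\mathrm{KL}$ is at most the $\chi^2$-divergence,

$$\mathrm{KL}(\mathrm{uniform}\,\|\,q)\le\frac3k\sum_x(kq(x)-1)^2\le\frac{972\,\beta^4}kN^2e^{18\beta N}.$$

Under $P$ the reversed path is a simple random walk, and by the girth condition we may view it on the $k$-regular tree. From distance 1 to its starting point, it moves outwards with probability at least $2/3$. It then never comes back with probability at least $1/2$. Each visit to distance 0 is followed by one to distance 1. Hence $P[N>2j]\le(2/3)^j$.

As $e^{36\beta}\le e^{0.36}<3/2$, the $P$-mean of $N^2e^{18\beta N}$ is bounded by an absolute constant. The chain rule for $\mathrm{KL}$ completes the proof. ◀

▶ **Lemma 4.** *For $n\ge20$, the device satisfies $\Pr[I>n\log k-n\beta^2/600]\le3e^{-n\beta^2/1200}$.*

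**Proof.** Call a vertex *good* if $\mu^2<2/3$. Let $M$ be the number of times $i<n$ at which $v_i$ is good. We first show that $M$ is large.

Each step increases the distance from $v_0$ with conditional probability at least $1-\frac{1+\beta}{k(1-\beta)}\ge0.65$. By Azuma–Hoeffding, the final distance is at least $n/5$, except with probability $e^{-n/200}$. In that case the number $R$ of first visits to new vertices at times $1,\ldots,n-1$ is at least $n/5-1$.

At such a visit, the other $k-1$ edges of the new vertex touch no earlier vertex, by the girth condition. Their signs do not occur in (8). They are therefore uniform and independent, given the path and the signs at all earlier vertices. The conditional mean of $\mu^2$ is $1/k\le1/3$, so the new vertex is good with conditional probability at least $1/2$. By Azuma–Hoeffding again, $M\ge R/2-n/40$ except with probability $e^{-n/800}$. Outside these two exceptional events, $M\ge n/20$.

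Given $S_0$, the colours determine the path. So $\Lambda=k^n2^{-I}$ is the product of the values $k\theta(X_{i+1})$ along the path. Given the current state,

$$\mathbf E\big[(k\theta(X_{i+1}))^{-1/2}\mid S_i\big]=1-\frac1{2k}\sum_x\big(\sqrt{k\theta(x)}-1\big)^2\le1-\frac{\beta^2(1-\mu^2)}{10}.$$

The inequality holds because (7) and $\beta\le1/100$ give $(\sqrt{k\theta(x)}-1)^2\ge\beta^2(s_x-\mu)^2/5$. The bound is at most 1 everywhere and at most $e^{-\beta^2/30}$ at good vertices. Thus $\mathbf E[\Lambda^{-1/2}e^{\beta^2M/30}]\le1$, and Markov's inequality gives

$$\Pr\big[\ln\Lambda<n\beta^2/600,\ M\ge n/20\big]\le e^{-n\beta^2/1200}.$$

Add the three exceptional probabilities and use $\log e>1$. ◀

**Proof of Theorem 2.** Put $\lambda=\ln(1/\epsilon)$ and choose $\beta^4=k\lambda/(8A_1n)$. If $A$ is large enough, then $\beta\le1/100$, $n\ge20$ and $n\beta^2\ge1200\lambda$.

Let $\mathcal E$ be the event $K(X)>n\log k-n\beta^2/600$. Soundness and Lemma 4 give $Q(\mathcal E)\le4\epsilon$. If $P(\mathcal E)\ge1/2$, then data processing gives

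$$\mathrm{KL}(P\|Q)\ge\tfrac12\ln\frac1{4\epsilon}-\ln2=\frac\lambda2-\ln4>\frac\lambda8,$$

where the last step uses $\epsilon\le1/64$. This contradicts Lemma 3, so $P(\mathcal E)<1/2$. Since $n\beta^2=\sqrt{nk\lambda/(8A_1)}$, the theorem follows with $a=1/(600\sqrt{8A_1})$. ◀
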